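\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\e}{{\rm e}}
\newcommand{\mc}{\mathcal}
\newcommand{\pd}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A nonlinear Langevin equation to all orders in the noise for two weakly coupled neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two weakly coupled neural fields on the line or the ring, with a smooth firing rate and the same linearly stable front or bump in each layer. The noise is additive, spatially smooth and statistically homogeneous, and it is assumed to act on the phase difference. Bressloff and Kilpatrick formally derived a nonlinear Langevin equation for this phase difference and used it to predict phase slips. We prove that a corrected phase difference obeys an autonomous Langevin equation after a random change of clock. The error in the drift is smaller than any prescribed power of the noise amplitude $\sigma$, provided that $\sigma$ and the coupling strength $\delta$ lie below thresholds depending on that power. No relation between $\delta$ and $\sigma$ is needed, because the coupling is treated exactly. The equation holds until the patterns lose their shape, which takes a time exponentially large in $\sigma^{-2}$. For the field stopped at that time, we obtain mean first passage times with a small relative error, and an Eyring--Kramers law for phase slips that is uniform in $\delta$ as $\sigma^2/\delta\to0$. In the scaling $\delta=\sigma$ of the formal theory, with equal noise statistics in the two layers, the leading-order Langevin equation has the right exponent but misses the slip rate by an explicit factor. This factor can take any positive value.
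\end{abstract}

\section{Introduction}

Noise makes fronts and bumps wander in neural fields, and the usual way to study this motion is to replace the field by a stochastic differential equation for the position of the pattern \cite{BW,KE,Kil}. Bressloff and Kilpatrick \cite{BK} proposed that such a reduction also captures rare events, if its nonlinearity is kept. For two layers with coupling strength $\delta$ and noise amplitude $\sigma$, their equation for the difference $\Delta$ of the two positions has the form
\begin{equation}\label{naive}
d\Delta=-\delta G(\Delta)dt+\sigma\sqrt{2D(\Delta)}\,dB ,
\end{equation}
with $\delta=\sigma=\sqrt\epsilon$ and, for independent layers, constant $D$. From (\ref{naive}) they computed the mean waiting time for a phase slip. The result matched simulations of bumps, and of fronts at weak coupling. They ended by asking for a large deviation theory of phase-locked patterns.

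The difficulty is that a slip takes a time of order $\e^{{\rm const}\cdot\delta/\sigma^2}$. An error $\varepsilon$ in the drift changes this time by a factor $\e^{O(\varepsilon/\sigma^2)}$. The terms left out of (\ref{naive}) are of order $\delta^2$, $\delta\sigma$ and $\sigma^2$, and they depend on the profile of the pattern as well as its position. It is therefore not clear that any closed equation for the phase gives the correct rate. At fixed $\delta$, an expansion to finite order in $\delta$ is not accurate enough.

Rigorous phase decompositions for stochastic neural fields were developed by Kr\"uger and Stannat \cite{KS}, Inglis and MacLaurin \cite{IM} and Lang \cite{Lang}. MacLaurin \cite{Mac} showed that a pattern keeps its shape for exponentially long times. Adams and MacLaurin \cite{AM} proved an It\^o formula for the isochronal phase, with coefficients depending on the whole field, and found its occupation measure on such time scales. These results do not give slip rates. On the line, this literature also takes the noise to be spatially localized, or to vanish at the rest states \cite{HH}, whereas the noise in \cite{BK} is additive and homogeneous. For escape problems, Kuehn and Riedler \cite{KR} proved a large deviation principle for neural fields and described the obstacles to a sharp Kramers law. Closest to our question, Poquet \cite{Poq} showed that phase reduction approximates the quasipotential of finite-dimensional systems near a gradient flow. Sharp prefactors for a fixed drift have been studied for irreversible diffusions \cite{BR,NG} and for infinite-dimensional gradient systems \cite{BD}. Here the system is infinite-dimensional and irreversible, and its barrier may vanish with the noise.

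We show that there is nevertheless a closed Langevin equation, accurate to any prescribed order in $\sigma$ for all sufficiently weak coupling. We assume a smooth firing rate, spatially smooth noise that acts on the phase difference, and a linearly stable pattern. The main step is to construct a phase $\Theta$ of the field $u$ and a function $g_0$ of one variable such that
\begin{equation}\label{exact}
\la\nabla\Theta,f\ra+g_0(\Theta)\la\nabla\Theta,Q\nabla\Theta\ra=0 .
\end{equation}
Here $f$ is the drift of the coupled field and $Q$ is the noise covariance. Equation (\ref{exact}) holds exactly in a neighborhood of the patterns. The velocity and the diffusivity of $\Theta$ both depend on the profile, but their ratio does not, so a change of clock closes the equation.

Several of our tools are classical. We use the graph transform \cite{HPS}, the description of quasipotentials by invariant Lagrangian manifolds \cite{DD}, and perturbed test functions \cite{PSV}. The Hamiltonian geometry of fluctuations near an invariant manifold in finite dimensions is discussed in \cite{Wig}. Adapting the phase to the noise is also the idea behind the stochastic phases of \cite{SP,TL}, which are defined by different conditions.

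The model and the main theorem are stated in \S\ref{model}. We solve (\ref{exact}) in \S\ref{phase} and include the noise in \S\ref{noise}. In \S\ref{slips} we derive mean first passage times and slip rates, and determine when (\ref{naive}) predicts them correctly.

\section{Fronts and bumps in a two-layer stochastic neural field}\label{model}

Let $\Omega$ be the line $\R$ or the ring $\R/2\pi{\mathbb Z}$. For $j=1,2$ and $x\in\Omega$, consider
\begin{equation}\label{NF}
dU_j=\Big[-U_j+w*F(U_j)+\delta\sum_{k=1}^2J_{jk}*F(U_k)\Big]dt+\sigma\,dW_j ,
\end{equation}
where $W$ is a Wiener process with $\E[W_j(x,t)W_k(y,s)]=2C_{jk}(x-y)\min(t,s)$. The two-layer model of \cite{BK} has $J_{11}=J_{22}=0$. We allow correlated noise in the two layers. We also allow one layer to be noiseless and to receive no input, so that it acts as a moving stimulus.

Let $X_k$ be the space of $\R^2$-valued functions whose derivatives up to order $k$ are bounded and uniformly continuous, with norm $\|\cdot\|_k$. We work in $X=X_1$ and write $\|\cdot\|=\|\cdot\|_1$. Let $Y=L^1(\Omega;\R^2)$, and let $\la\cdot,\cdot\ra$ be the duality pairing. Denote convolution with $w$, $J$ and $C$ by $\mc W$, $\mc J$ and $Q$, and put
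\[
\mc K=\mc W+\delta\mc J,\qquad f(u)=-u+\mc KF(u).
\]
The symbol $\nabla$ is the Fr\'echet derivative, $\pd=\pd_x$, and $M$ is a constant that may change from line to line. Our first two hypotheses are as follows.

\smallskip
\noindent{\bf (H1)} $F$ and all its derivatives are bounded, and $C$ has four bounded continuous derivatives. The kernels $w,J_{jk}$ lie in $W^{1,1}$. On the line, they and their first derivatives are integrable against $\e^{\eta|x|}$ for some $\eta>0$.

\smallskip
\noindent{\bf (H2)} A single noiseless layer has a nonconstant solution $U_0(x-ct)$, possibly with $c=0$, which is bounded with all its derivatives. It is linearly stable: for $Lh=ch'-h+w*(F'(U_0)h)$, there are $V\in L^1$ with $\la V,-U_0'\ra=1$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{stab}
\|\e^{tL}h+\la V,h\ra U_0'\|_0\le M\e^{-\gamma t}\|h\|_0 .
\end{equation}
On the line, $U_0$ has limits at $\pm\infty$, and $|F'(U_0(\pm\infty))|\int|w|<1$.

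\smallskip
Thus $V$ is the adjoint null vector of \cite{BK}. For monotone fronts with $w\ge0$, existence and stability are treated in \cite{EM,Chen}, and the last condition says that the two rest states are stable. Convolution with $w$ gains one derivative. Hence all derivatives of $V$ are integrable, and Duhamel's formula shows that (\ref{stab}) also holds in $X_1$ and $X_2$. Since $F$ is bounded and Lipschitz, (\ref{NF}) has a unique global solution, obtained path by path after subtracting an Ornstein--Uhlenbeck process.

For $\theta\in\R^2$ let
\[
m(\theta)=\big(U_0(\cdot-\theta_1),U_0(\cdot-\theta_2)\big),\qquad e_j=\pd_{\theta_j}m,\qquad m_z=m(z,0).
\]
Let $\mc M$ be the family of these states, and let $V_j\in Y$ equal $V(\cdot-\theta_j)$ in layer $j$ and zero in the other layer. With $q^0=V_1-V_2$, evaluated at $\theta=(z,0)$, the coefficients of (\ref{naive}) are
\[
G(z)=-\la q^0,\mc JF(m_z)\ra,\qquad D(z)=\la q^0,Qq^0\ra .
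\]
In the notation of \cite{BK} these are $G_-$ and $2D$. Our last hypothesis is

\smallskip
\noindent{\bf (H3)} $\inf_zD(z)>0$.

\subsection{Positions and loss of shape}
The tube $\mc N_r$ consists of the pairs $(\theta,v)$ with $\la V_1,v\ra=\la V_2,v\ra=0$ and $\|v\|<r$. For small $r$, the map $(\theta,v)\mapsto u=m(\theta)+v$ is a local diffeomorphism into $X$ with uniform bounds. We write $u$ for a point of the tube and set $\Delta(u)=\theta_1-\theta_2$. On the ring the positions are lifted to $\R$, so that slips are counted. A function on the tube is {\em invariant} if it is unchanged by a common translation of both layers.

On the line the noise is in general unbounded in $x$, so the field can be close to a pattern only in a window. Let $\ell_t=\sigma^{-1}+t$ and $\zeta_t(x)=\zeta(|x-ct|-\ell_t)$, where $\zeta$ is a smooth cutoff equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
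\[
\widehat U_t=\zeta_tU_t+(1-\zeta_t)\,m(ct,ct),\qquad \theta(t)=\theta(\widehat U_t),\qquad \Delta_t=\Delta(\widehat U_t).
\]
Fix a small tolerance $r>0$. The {\em loss time} $T_*$ is the first time at which either the $C^1$ norm of $U_t-m(\theta(t))$ on $|x-ct|\le\ell_t+1$ reaches $r$, or some $|\theta_j(t)-ct|$ reaches $\ell_t/2$. For small $\sigma$ we have $\widehat U_t\in\mc N_{Mr}$ up to $T_*$. On the ring we take $\zeta_t=1$ and keep only the first condition, imposed on the whole ring.

\subsection{The Langevin equation}
The following is our main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Fix an integer $n\ge2$ and then a sufficiently small tolerance $r$. There are $\delta_0,\sigma_0,c_*>0$ such that the following holds for all $0\le\delta\le\delta_0$ and $0<\sigma\le\sigma_0$, with constants independent of $\delta$ and $\sigma$.

There are invariant functions $Z,\psi$ on a tube, with $|Z-\Delta|+|\psi|\le M\|v\|$, and functions
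\[
g=\delta G/D+O(\delta^2+\sigma^2),\qquad k=1/D+O(\delta+\sigma^2)
\]
on $\R$ with the following properties. If $U(0)=m_z$ and $|z|\le1/(4\sigma)$, then for $t\le T_*$ the processes $Z_t=Z(\widehat U_t)$ and $\psi_t=\psi(\widehat U_t)$ satisfy
\begin{align}
dZ_t&=-a_t\,[g(Z_t)+\varepsilon_t]\,dt+\sigma\sqrt{2a_t}\,dB_t,\label{dZ}\\
d\psi_t&=\big(1-a_t\,[k(Z_t)+\varepsilon_t']\big)dt+\sigma\,dN_t.\label{dpsi}
\end{align}
Here $B$ is a Brownian motion, $N$ is a continuous martingale with $d[N]_t\le Mdt$, and the adapted coefficients obey the deterministic bounds
\[
M^{-1}\le a_t\le M,\qquad |\varepsilon_t|+|\varepsilon'_t|\le M\sigma^{2n}.
\]
Moreover,
\begin{equation}\label{loss}
\Prob\big(T_*\le\e^{c_*/\sigma^2}\big)\le\e^{-c_*/\sigma^2}.
\end{equation}
\end{theorem}

In the clock $s=\int a_t\,dt$, equation (\ref{dZ}) is $dZ=-g(Z)ds+\sigma\sqrt2\,dB$ up to a drift $O(\sigma^{2n})$. Equation (\ref{dpsi}) recovers real time as $\int k(Z)ds$, to the same accuracy and up to a bounded term and a martingale. The error bounds hold on every path before $T_*$, including the rare paths that slip.

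\section{An exact phase for the coupled field}\label{phase}

In this section and the next, {\em smooth} means bounded with bounded derivatives up to a finite order, which is chosen large in terms of $n$. Each of finitely many steps may use up some derivatives and may shrink the radius $r$ of the tube and the range of $\delta$. The tolerance in Theorem \ref{main} is chosen after all these steps.

\begin{proposition}\label{prop}
For small $r$ and $|\delta|$, equation {\rm(\ref{exact})} has a solution on $\mc N_r$ such that $\Theta$ is invariant, $\nabla\Theta\in Y$, and $\Theta=\Delta$ on $\mc M$. The functions $\Theta-\Delta$ and $g_0$ are smooth, jointly with $\delta$. For $\delta=0$ we have $\nabla\Theta=q^0$ on $\mc M$.
\end{proposition}

Since $f(m)=c(e_1+e_2)+\delta\mc JF(m)$, evaluating (\ref{exact}) at $m_z$ gives
\begin{equation}\label{g0}
g_0(z)=-\delta\,\frac{\la\nabla\Theta,\mc JF(m_z)\ra}{\la\nabla\Theta,Q\nabla\Theta\ra}=\delta\frac{G(z)}{D(z)}+O(\delta^2).
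\end{equation}
This is the formula of \cite{BK} with a corrected null vector. We first construct that vector and then integrate it.

During the proof we add to $f$ the term $\kappa e_1$, with $e_1$ evaluated at $\theta(u)$, and write $\mu=(\delta,\kappa)$. The parameter $\kappa$ is needed only for a density argument at the end. The modified $f$ still commutes with translations, so $\pd f(u)=\nabla f(u)\pd u$. Its adjoint derivative $\nabla f(u)^*$ acts on $Y$ and depends smoothly on $u$.

We shall use the following consequence of (\ref{stab}) and Taylor's formula. Let $S_t$ be the flow of a smooth vector field that, for $\mu=0$, agrees with $f$ to first order on $\mc M$. Given $\varepsilon>0$, we can choose $T$ large, and then $r$ and $|\mu|$ small, so that
\begin{equation}\label{contr}
\|v(S_Tu)\|\le\tfrac12\|v(u)\|+M_T|\mu|,\qquad
\Big\|\nabla S_T(u)h-\sum_j\la V_j,h\ra e_j\Big\|\le\varepsilon\|h\|.
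\end{equation}
Here $V_j$ is taken at $u$ and $e_j$ at $S_Tu$. In particular, forward orbits from $\mc N_r$ stay in $\mc N_{M(r+|\mu|)}$.

\subsection{The corrected null vector}
Let $\Sigma$ be the manifold of pairs $(u,q)\in\mc N_r\times Y$, with $q$ near $q^0$, such that
\[
\la q,e_1\ra=1,\qquad \la q,\pd u\ra=0 .
\]
On $\Sigma$ consider the system
\begin{equation}\label{char}
\dot u=f+2sQq,\qquad \dot q=-\nabla f^*q+\lambda q,\qquad s=-\frac{\la q,f\ra}{\la q,Qq\ra},
\end{equation}
where $\lambda=\la q,\nabla f\,e_1-\nabla e_1\,\dot u\ra$. This choice of $\lambda$ preserves the first constraint. The operator $Q$ is symmetric and commutes with $\pd$, so $\la q,\pd Qq\ra=0$. Hence $\frac d{dt}\la q,\pd u\ra=\lambda\la q,\pd u\ra$, and the second constraint is preserved too.

For $\mu=0$, the pairs $(m(\theta),q^0)$ with $\dot\theta_j=c$ solve (\ref{char}) with $s=\lambda=0$. On $\Sigma$ we may replace $f$ by $f+c\,\pd u$ in the formula for $s$. This expression vanishes on $\mc M$, and $q^0$ annihilates the range of its derivative. Thus $s$ vanishes to second order at these solutions.

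The linearized system is therefore triangular. A variation $h$ of $u$ solves $\dot h=\nabla f\,h$. If $h=0$, the variation $y$ of $q$ annihilates $e_1,e_2$ and solves $\dot y=-\nabla f^*y$. The map $y(0)\mapsto y(T)$ is invertible, and by (\ref{stab}) its inverse has norm at most $M\e^{-\gamma T}$.

\begin{lemma}\label{graph}
For small $r$ and $|\mu|$, system {\rm(\ref{char})} has a smooth invariant graph $q=q(u,\mu)$. It commutes with translations, and $q=q^0$ on $\mc M$ when $\mu=0$.
\end{lemma}

\begin{proof}
For $y\in Y$, let $[u,y]$ be the unique point of $\Sigma$ over $u$ whose second component differs from $y$ by a combination of $V_1,V_2$. Every point $(u,q)$ of $\Sigma$ has this form with $y=q-\sum_j\la q,e_j\ra V_j$, which we call its fiber coordinate. Write ${\bf u}=(u,\mu)$.

By the implicit function theorem, for ${\bf u}$ near $\mc M\times\{0\}$ and small $\bar y$ there is a unique nearby solution on $[0,T]$ that starts over ${\bf u}$ and ends at a point $[\bar u,\bar y]$. Let $A({\bf u},\bar y)=(\bar u,\mu)$, and let $E({\bf u},\bar y)$ be the initial fiber coordinate. On $\mc M\times\{0\}$, at $\bar y=0$, the linearization gives $E=0$, $\nabla_{\bar y}A=0$ and
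\[
\|\nabla_{\bf u}A\|\le M,\qquad\|\nabla_{\bar y}E\|\le M\e^{-\gamma T},\qquad\|\nabla_{\bf u}E\|\le M_T .
\]
Here $M\ge1$ is independent of $T$, provided $\mu$ has a large enough weight in the norm of ${\bf u}$.

To obtain $l$ derivatives, fix a large $T$ with $4M\e^{-\gamma T}(4M)^{l+1}\le\frac12$, and put $R=16M_T$. Consider the box $u\in\mc N_r$, $|\mu|<r^2$, $\|\bar y\|\le Rr$. For small $r$, the three bounds hold there with an extra factor $2$, and $\|\nabla_{\bar y}A\|\le1/(2R)$. Also $\|v(\bar u)\|\le r/4+O(r^2)<r$.

Let $P$ map the base of the box to $Y$, with $\|P\|\le Rr$ and $\|\nabla P\|\le R$. The equation $\bar y=P(A({\bf u},\bar y))$ is a contraction with constant $\frac12$. Call its solution $\bar y({\bf u})$ and define $\widetilde P({\bf u})=E({\bf u},\bar y({\bf u}))$. The map ${\bf u}\mapsto A({\bf u},\bar y({\bf u}))$ has derivative at most $4M$, and $\widetilde P$ satisfies the same two bounds as $P$. The transform $P\mapsto\widetilde P$ contracts the supremum norm by the factor $4M\e^{-\gamma T}$. For $2\le j\le l+1$, the chain rule gives
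\[
\sup\|\nabla^j\widetilde P\|\le4M\e^{-\gamma T}(4M)^j\sup\|\nabla^jP\|+(\mbox{a polynomial in lower derivatives}).
\]
The iterates of $P=0$ are thus bounded in $C^{l+1}$ and converge uniformly. By interpolation, the limit $P$ has $l$ bounded derivatives.

Now let $({\bf u}_i,y_i)$ be any forward orbit of the time-$T$ map that stays in the box. The same contraction estimate gives
\[
\|y_i-P({\bf u}_i)\|\le\tfrac12\|y_{i+1}-P({\bf u}_{i+1})\|,
\]
so the orbit lies on the graph of $P$. It follows that $P$ commutes with translations and vanishes on $\mc M\times\{0\}$. On the graph, the first inequality of (\ref{contr}) holds near $\mc M\times\{0\}$, because $\nabla_{\bar y}A=0$ there. A solution that starts on the graph with $\|v\|$ and $|\mu|$ small enough therefore stays in the box at all real times $t\ge0$. All its time shifts then lie on the graph, which proves invariance under the flow.
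\end{proof}

\subsection{Integrating the null vector}
We now regard $q$, $s$ and $\lambda$ as functions of $u$. Put $p=sq$ and $b=f+2Qp$, and let $S_t$ be the flow of $b$. It satisfies (\ref{contr}). Along this flow,
\[
\dot v=-v+[\mc KF(u)-\mc WF(m)]+\kappa e_1+2Qp-\sum_j(\dot\theta_j-c)e_j .
\]
Every term after $-v$ is $O(\|v\|+|\mu|)$ in $X_2$. Hence, for $u\in\mc N_r\cap X_2$,
\begin{equation}\label{X2}
\|v(S_tu)\|_2\le\e^{-t}\|v(u)\|_2+M(r+|\mu|).
\end{equation}
The same bound holds for the flow of $f$.

\begin{lemma}\label{closed}
The one-form $p$ is closed.
\end{lemma}

\begin{proof}
Differentiating $\la q,f\ra+s\la q,Qq\ra=0$ along (\ref{char}) gives $\dot s=-\lambda s$. Thus
\[
\dot u=f+2Qp,\qquad\dot p=-\nabla f^*p .
\]
These are Hamilton's equations for $\la p,f\ra+\la p,Qp\ra$. They preserve the symplectic form, so the bounded two-form $\omega_u(h,h')=\la\nabla p\,h,h'\ra-\la\nabla p\,h',h\ra$ satisfies
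\begin{equation}\label{omega}
\omega_u(h,h')=\omega_{S_tu}(\nabla S_th,\nabla S_th').
\end{equation}

Let $u\in X_2$. Differentiating $\la p(u),\pd u\ra=0$ gives $\la\nabla p\,h,\pd u\ra=-\la p,\pd h\ra$. Since $p$ commutes with translations, we also have $\la\nabla p\,\pd u,h\ra=-\la p,\pd h\ra$. Hence $\omega_u(h,\pd u)=0$. As $\pd u=-e_1-e_2+\pd v$, this yields
\[
|\omega_u(e_1,e_2)|=|\omega_u(e_1,\pd v)|\le M\|v\|_2\,\|\omega_u\| .
\]
Insert the second estimate of (\ref{contr}) into (\ref{omega}) and use (\ref{X2}). For all large $t$ we obtain
\[
\|\omega_{S_tu}\|\le M(\varepsilon+r+|\mu|)\,\|\omega_{S_{t+T}u}\|\le\tfrac12\|\omega_{S_{t+T}u}\| .
\]
Since $\omega$ is bounded, it vanishes at $S_tu$ for large $t$, and hence at $u$ by (\ref{omega}). The lemma follows because $X_2$ is dense in $X$.
\end{proof}

{\em Proof of Proposition {\rm\ref{prop}}.}
The tube retracts onto $\R^2$, so $p=\nabla\Phi$ for some function $\Phi$. This function is invariant because $\la p,\pd u\ra=0$. Put $\Psi_0(z)=\Phi(m_z)$ and $g_0(z)=\Psi_0'(z)=s(m_z)$.

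Given $u=m(\theta)+v$ in a smaller tube, join it to $\mc M$ by the curve
\[
u_t=m(\theta_1+\alpha(t),\theta_2)+(1-t)v,\qquad 0\le t\le1,
\]
where $\alpha$ solves
\[
\dot\alpha=\frac{\la q(u_t),v\ra}{\la q(u_t),\pd_{\theta_1}m(\theta_1+\alpha,\theta_2)\ra},\qquad\alpha(0)=0.
\]
Define $\Theta(u)=\Delta(u)+\alpha(1)$. Then $\Theta$ is invariant, and $\Theta-\Delta$ is smooth and vanishes on $\mc M$. By construction $\la q(u_t),\dot u_t\ra=0$, so $\Phi$ is constant along the curve. Hence $\Phi=\Psi_0\circ\Theta$, and
\[
sq=g_0(\Theta)\nabla\Theta .
\]
Put $\beta=\la\nabla\Theta,e_1\ra$. Wherever $s\ne0$, the last identity gives
\begin{equation}\label{beta}
\nabla\Theta=\beta q,\qquad s=\beta g_0(\Theta).
\end{equation}
On $\mc M$, at $\mu=0$, we have $\pd_\kappa s=-1/D$. So $\pd_\kappa s\neq0$ for small $r$ and $|\mu|$, and the set of $(u,\mu)$ with $s\ne0$ is dense. By continuity, (\ref{beta}) holds everywhere. Multiplying $\la q,f\ra+s\la q,Qq\ra=0$ by $\beta$ gives (\ref{exact}). Finally, $\beta=1$ on $\mc M$, and we set $\kappa=0$. \hfill$\square$

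\section{The phase in the presence of noise}\label{noise}

We first give a meaning to the It\^o correction, since $Q$ need not have finite trace. Let $(\varphi_i)$ be an orthonormal basis of the reproducing kernel Hilbert space of $C$. Then $W=\sqrt2\sum_i\varphi_iB_i$ with independent Brownian motions $B_i$, and $\sum_i(|\varphi_i(x)|^2+|\varphi_i'(x)|^2)$ is a finite constant.

Grothendieck's inequality \cite{Pis} states that a bounded bilinear form $\mc B$ on a space of continuous functions on a compact set satisfies
\[
\sum_i|\mc B(h_i,h_i)|\le K_G\|\mc B\|\,\Big\|\sum_ih_i^2\Big\|_\infty,
\]
with a universal constant $K_G$. The space $X_0$ is such a space by the Gelfand representation, and $1+\pd$ is an isomorphism from $X$ onto $X_0$. Therefore
\begin{equation}\label{groth}
\sum_i|\mc B(\varphi_i,\varphi_i)|\le M\|\mc B\|
\end{equation}
for every bounded bilinear form on $X$. We may thus define
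\[
\mc TR=\sum_i\nabla^2R(\varphi_i,\varphi_i),\qquad\Gamma(R,R')=\sum_i\la\nabla R,\varphi_i\ra\la\nabla R',\varphi_i\ra .
\]
These sums converge absolutely in every orthonormal basis, so they do not depend on the basis. Translations act unitarily on the reproducing kernel space. Hence $\mc T$ and $\Gamma$ preserve invariance, and by (\ref{groth}) they preserve smoothness.

\subsection{Corrections to all orders}
Let $a=\Gamma(\Theta,\Theta)=\la\nabla\Theta,Q\nabla\Theta\ra$, which is bounded below by (H3). We have $b=f+2g_0(\Theta)Q\nabla\Theta$. Define $b_+=b/a$ and $b_-=f/a$. By (\ref{exact}),
\[
\la\nabla\Theta,b_\pm\ra=\pm g_0(\Theta),
\]
so both flows map level sets of $\Theta$ to level sets of $\Theta$. Put $\iota_+=1$ and $\iota_-=0$.

\begin{lemma}\label{cohom}
For either sign and every smooth invariant $R$, there are a smooth invariant $\chi$ vanishing on $\mc M$ and a smooth function $\bar R(z)=R(m_z)+O(\delta)$ such that
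\begin{equation}\label{coh}
\la\nabla\chi,b_\pm\ra+\iota_\pm g_0'(\Theta)\chi+R=\bar R(\Theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $S_t$ now be the flow of $b_\pm$. On $\mc M$, at $\delta=0$, the time change adds to the derivative of the flow only a multiple of $f=c(e_1+e_2)$. So for large $T$ and small $r,\delta$,
\begin{equation}\label{contr2}
\nabla S_Th=\alpha_1e_1+\alpha_2e_2+O(\varepsilon\|h\|),\qquad|\alpha_j|\le MT\|h\|,
\end{equation}
where $\varepsilon$ is as small as we like.

Let $u$ and $u'$ lie on the same level of $\Theta$, at distance $d\le Mr$, and let $u'$ lie on a forward orbit from $\mc M$. By (\ref{contr2}), $S_Tu-S_Tu'=\alpha_1e_1+\alpha_2e_2+O(\varepsilon d)$. The two images lie on the same level, so $\alpha_1-\alpha_2=O(\varepsilon d)$. By (\ref{X2}), translating $S_Tu'$ by $\alpha_1$ changes it by $\alpha_1(e_1+e_2)+O(\varepsilon d)$ in $X$. After this translation the distance is at most $d/2$. Iterating, we find that
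\[
R_t(u):=R(S_tu)-R(S_tm_{\Theta(u)})=O(\e^{-\gamma_1t})
\]
for a fixed $\gamma_1>0$.

Next use (\ref{contr2}) with a larger $T$. Since $T^{-1}\log(MT)\to0$, the chain rule shows that the derivatives of $S_t$, up to any fixed order, grow at an arbitrarily small exponential rate once $r$ and $\delta$ are small. The same is then true of $R_t$. By interpolation on line segments, all derivatives of $R_t$ below the top order decay exponentially on a smaller tube.

Let $\dot z_t=\pm g_0(z_t)$ with $z_0=z$, and put $E_t(z)=\exp(\iota_\pm\int_0^tg_0'(z_s)ds)$. This function and its derivatives are $O(\e^{M\delta t})$. Hence
\[
\chi(u)=\int_0^\infty E_t(\Theta(u))R_t(u)\,dt
\]
is smooth and invariant, and vanishes on $\mc M$. If $\Theta(u)=\Theta(u')=z$, then for small $s\ge0$,
\[
E_s(z)[\chi(S_su)-\chi(S_su')]=\int_s^\infty E_t(z)[R(S_tu)-R(S_tu')]\,dt .
\]
Differentiating at $s=0$ shows that the left side of (\ref{coh}) has the same value at $u$ and $u'$. This defines $\bar R$. At $m_z$ the field $b_\pm$ is tangent to $\mc M$ up to $O(\delta)$, so $\bar R(z)=R(m_z)+O(\delta)$.
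\end{proof}

We look for $Z$, $g$, $\psi$ and $k$ in the form
\[
Z=\Theta+\sum_{i=1}^{n-1}\sigma^{2i}\chi_i,\quad g=\sum_{i=0}^{n-1}\sigma^{2i}g_i,\quad\psi=\sum_{i=0}^{n-1}\sigma^{2i}\psi^{(i)},\quad k=\sum_{i=0}^{n-1}\sigma^{2i}k_i,
\]
and require that, uniformly on the tube,
\begin{align}
\la\nabla Z,f\ra+\sigma^2\mc TZ+g(Z)\Gamma(Z,Z)&=O(\sigma^{2n}),\label{eqZ}\\
\la\nabla\psi,f\ra+\sigma^2\mc T\psi+k(Z)\Gamma(Z,Z)-1&=O(\sigma^{2n}).\label{eqpsi}
\end{align}
The term of order zero in (\ref{eqZ}) vanishes by (\ref{exact}). For $i\ge1$, the coefficient of $\sigma^{2i}$ is
\begin{equation}\label{coef}
a\big[\la\nabla\chi_i,b_+\ra+g_0'(\Theta)\chi_i+g_i(\Theta)+R_i\big].
\end{equation}
Here $R_1=\mc T\Theta/a$, and each $R_i$ is built from earlier terms using $\mc T$, $\Gamma$ and composition with smooth functions. Lemma \ref{cohom} makes (\ref{coef}) vanish, with $g_i=-\bar R_i$.

Similarly, the coefficient of $\sigma^{2i}$ in (\ref{eqpsi}) is $a[\la\nabla\psi^{(i)},b_-\ra+k_i(\Theta)+R_i']$, with $R_0'=-1/a$. The lemma applies again and gives $k_0=1/D+O(\delta)$. Taylor's formula in $\sigma^2$ now proves (\ref{eqZ}) and (\ref{eqpsi}). Together with (\ref{g0}), this gives the bounds on $Z,\psi,g,k$ in Theorem \ref{main}.

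\subsection{Homogeneous noise on the line}
On the line we must show that these functions hardly feel the field outside the window. Let $d_u(x)$ be the distance from $x$ to $\{\theta_1,\theta_2\}$, and put
\[
\|h\|_{u,\eta}=\sup_x\e^{-\eta d_u(x)}\big(|h(x)|+|h'(x)|\big).
\]
A one-form $P$ is {\em local} if $|\la P(u),h\ra|\le M\|h\|_{u,\eta}$ for some $\eta>0$. A function is local if its derivative is.

Suppose that $R$ is local and $\nabla R$ is smooth. If $h$ vanishes where $d_u\le\ell$, then near $u$ the function $\la\nabla R,h\ra$ is $O(\e^{-\eta\ell}\|h\|)$, and its derivatives are $O(\|h\|)$. By interpolation, its derivatives below the top order are $O(\e^{-\eta'\ell}\|h\|)$ for some $\eta'>0$. A partition of unity then gives
\begin{equation}\label{locj}
\|\nabla^jR(u)(h,\cdot,\dots,\cdot)\|\le M\|h\|_{u,\eta''}
\end{equation}
for all $h$ and some $\eta''>0$. By (\ref{groth}), the operations $\mc T$ and $\Gamma$ preserve locality.

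\begin{lemma}\label{local}
The functions $\Theta$, $\chi_i$ and $\psi^{(i)}$ are local.
\end{lemma}

\begin{proof}
Let $P$ be a bounded $C^1$ one-form, let $\tilde b$ be $f$ or $b$, and let $\tilde\lambda=O(r+\delta)$ be a scalar function. We claim that $P$ is local whenever
\begin{equation}\label{crit}
\nabla P\,\tilde b+\nabla f^*P-\tilde\lambda P
\end{equation}
is local.

Let $u_t$ be an orbit of $\tilde b$. Choose a continuous cutoff $\rho_t\in[0,1]$ that vanishes where $d_{u_t}\le\ell_0$ and equals $1$ where $d_{u_t}\ge\ell_0+1$. Solve
\[
\dot h_t=-h_t+\mc K\big(\rho_tF'(u_t)h_t\big),\qquad h_0=h.
\]
Take $\ell_0$ large and $r,\delta,\eta$ small. By (H1) and (H2), the operator $\mc K\rho_tF'(u_t)$ then has norm uniformly less than $1$, in both the plain and the weighted supremum norm. The positions move at bounded speed, which costs only a factor $\e^{M\eta t}$ in the weight. Since $\mc K$ gains a derivative, there is $\gamma_2>0$, independent of small $r$ and $\delta$, such that
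\[
\|h_t\|\le M\e^{-\gamma_2t}\|h\|,\qquad\|h_t\|_{u_t,\eta}\le M\e^{-\gamma_2t}\|h\|_{u_0,\eta}.
\]
The difference $\nabla f\,h_t-\dot h_t=\mc K((1-\rho_t)F'(u_t)h_t)$ is $O(\|h_t\|_{u_t,\eta})$ in $X$. Consequently,
\[
\frac d{dt}\la P(u_t),h_t\ra=\tilde\lambda\la P(u_t),h_t\ra+O(\|h_t\|_{u_t,\eta}).
\]
We may assume $|\tilde\lambda|\le\gamma_2/2$, and integration over $[0,\infty)$ proves the claim.

For $P=q$, $\tilde b=b$ and $\tilde\lambda=\lambda$, expression (\ref{crit}) is zero by (\ref{char}). So $\nabla\Theta=\beta q$ is local, and (\ref{locj}) gives $\|(\nabla b-\nabla f)h\|\le M\|h\|_{u,\eta}$. Suppose by induction that $R_i$ is local. Differentiating the vanishing expression (\ref{coef}) shows that (\ref{crit}) is local for $P=\nabla\chi_i$, $\tilde b=b$ and $\tilde\lambda=-ag_0'(\Theta)$. Hence $\chi_i$ is local. For $\psi^{(i)}$ we argue in the same way with $\tilde b=f$ and $\tilde\lambda=0$.
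\end{proof}

{\em Proof of Theorem {\rm\ref{main}}.}
We treat the line. On the ring the cutoffs are simply omitted. Before $T_*$,
\[
d\widehat U=[f(\widehat U)+\mc E_t]dt+\sigma\zeta_t\,dW ,
\]
where $\mc E_t$ is bounded in $X$ and equals $\mc K(F(U)-F(\widehat U))$ on $|x-ct|\le\ell_t$. The function $F(U)-F(\widehat U)$ is bounded and vanishes on that interval. Hence $\|\mc E_t\|_{\widehat U_t,\eta}\le M\e^{-\eta'/\sigma}$ for some $\eta'>0$.

On bounded time intervals the martingale part lies in a Hilbert space of compactly supported $H^2$ functions, which embeds in $X$. It\^o's formula therefore gives
\[
dZ_t=\Big[\la\nabla Z,f+\mc E_t\ra+\sigma^2\sum_i\nabla^2Z(\zeta_t\varphi_i,\zeta_t\varphi_i)\Big]dt+\sigma\sqrt2\sum_i\la\nabla Z,\zeta_t\varphi_i\ra dB_i .
\]
Put $a_t=\sum_i\la\nabla Z,\zeta_t\varphi_i\ra^2$. By Lemma \ref{local}, (\ref{locj}) and (\ref{groth}), removing $\mc E_t$ and $\zeta_t$ changes the drift and $a_t$ by $O(\e^{-\eta'/\sigma})$, for a possibly smaller $\eta'$. Now (\ref{eqZ}) and L\'evy's characterization give (\ref{dZ}). In the same way, (\ref{eqpsi}) gives (\ref{dpsi}).

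It remains to prove (\ref{loss}). Fix $T$ as in (\ref{contr}), take $r'$ much smaller than $r$, and let $\ell_*=\e^{2c_*/\sigma^2}$. Consider the event that $\sigma[W(t)-W(iT)]$ has $C^1$ norm at most $r'$ on $|x|\le\ell_*+1$, whenever $iT\le\e^{c_*/\sigma^2}$ and $iT\le t\le(i+1)T$. By Fernique's theorem, homogeneity and a union bound, its complement has probability at most $\e^{-c_*/\sigma^2}$ if $c_*$ is small.

Let $\widetilde U$ solve (\ref{NF}) with the noise multiplied by $\zeta(|x|-\ell_*)$. On the above event, during each time step it stays within $M(r'+\delta)$ of the noiseless uncoupled orbit from $\widetilde U(iT)$. By (\ref{contr}), for $t\le\e^{c_*/\sigma^2}$,
\[
\|v(\widetilde U_t)\|\le M(r'+\delta),\qquad|\theta_j(\widetilde U_t)-ct|\le|z|+M(r'+\delta)(1+t).
\]
The quantity $y(t)=\sup_x\e^{\eta(\ell_*-|x|)}\min(1,|U_t-\widetilde U_t|)$ satisfies $y(t)\le1+M\int_0^ty$, so $y(t)\le\e^{Mt}$. Thus $U-\widetilde U$ is $O(\e^{-\eta\ell_*/2})$ in the window, and the equation gives the same bound for its derivative. Since $U_0$ has limits at $\pm\infty$, it follows that
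\[
\|\widehat U_t-m(\theta(\widetilde U_t))\|\le M(r'+\delta)+o(1)\qquad\mbox{as }\sigma\to0.
\]
For small $r'$, $\delta$ and $\sigma$, neither condition defining $T_*$ is met by time $\e^{c_*/\sigma^2}$. \hfill$\square$

\section{Passage times and phase slips}\label{slips}

Let $I=[I_-,I_+]$ be a compact interval. Put $\Psi'=g$ and $\mc S(x,y)=\int_x^y\e^{\Psi/\sigma^2}$. The It\^o equation
\[
dz=-\frac{g(z)}{k(z)}\,dt+\sigma\sqrt{\frac2{k(z)}}\,dB
\]
has mean exit time from $I$ equal to
\begin{equation}\label{tau}
\tau(z)=\frac1{\sigma^2}\int_I\frac{\mc S(I_-,z\wedge y)\,\mc S(z\vee y,I_+)}{\mc S(I_-,I_+)}\,\e^{-\Psi(y)/\sigma^2}k(y)\,dy .
\end{equation}
The same formula holds for the neural field, whether exit is rare or not.

\begin{theorem}\label{mfpt}
In the setting of Theorem {\rm\ref{main}}, let $z\in I$, and let $T_I$ be the minimum of $T_*$ and the time at which $Z_t$ reaches an endpoint of $I$. If $\delta_0$ and $\sigma_0$ are reduced according to $I$, then uniformly in $z$, $\delta$ and $\sigma$,
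\[
\E\,T_I=\big(1+O(\sigma^{2n-2})\big)\tau(z)+O(1),\qquad\Prob(T_I=T_*)\le\e^{-c_*/2\sigma^2}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=M\sigma^{2n}$ bound $|\varepsilon_t|$ and $|\varepsilon_t'|$. Solve
\[
\sigma^2\tau_\pm''-g\tau_\pm'\pm\varepsilon|\tau_\pm'|=-(k\pm\varepsilon),\qquad\tau_\pm(I_-)=\tau_\pm(I_+)=0 .
\]
This is a Lipschitz first-order equation for $\tau_\pm'$, so a $C^2$ solution exists by shooting. It also solves a linear equation in which $g$ and $k$ are changed by at most $\varepsilon$. It is therefore given by (\ref{tau}), with $\Psi$ changed by at most $\varepsilon|I|$. Hence
\[
0\le\tau_\pm=\big(1+O(\sigma^{2n-2})\big)\tau\le M\sigma^{-2}\e^{M\delta/\sigma^2}.
\]
By (\ref{dZ}) and (\ref{dpsi}), the process $\tau_\pm(Z_t)-\psi_t+t$ stopped at $T_I$ is a supermartingale for the upper sign and a submartingale for the lower sign. Optional stopping gives
\[
\tau_-(z)-\Prob(T_I=T_*)\max\tau_--M\le\E\,T_I\le\tau_+(z)+M .
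\]
By (\ref{loss}) and Markov's inequality, $\Prob(T_I=T_*)\le\e^{-c_*/\sigma^2}(1+\E\,T_I)$. Both claims follow when $M\delta_0$ is small compared with $c_*$.
\end{proof}

\subsection{Slip rates and breakdown of the leading-order equation}
Suppose now that $G$ has exactly three zeros $\xi_-<\xi_0<\xi_+$ in $I$, all simple and interior, with $G'(\xi_0)>0$. This is the configuration studied in \cite{BK} for fronts with lateral inhibition and for bumps. By (\ref{g0}), for small $\delta>0$ the function $g_0$ has corresponding zeros $z_-,z_0,z_+$, shifted by $O(\delta)$. Start the field at $m_{\xi_0}$. Let $T_{\rm slip}$ be the minimum of $T_*$ and the time at which the ordinary phase difference $\Delta_t$ reaches an endpoint of $I$. Define
\begin{equation}\label{rate}
\mc R_\pm=\frac{\sqrt{g_0'(z_0)|g_0'(z_\pm)|}}{2\pi k_0(z_0)}\exp\Big(-\int_{z_0}^{z_\pm}\Big[\frac{g_0}{\sigma^2}+g_1\Big]dz\Big).
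\end{equation}
Let $\mc R^0_\pm$ be the Kramers rates of the It\^o equation (\ref{naive}). They are given by (\ref{rate}) with $\delta G/D$, $0$ and $1/D$ in place of $g_0$, $g_1$ and $k_0$, and with $\xi$ in place of $z$.

Comparing the two requires the deformation of the profile during an escape. At $m=m_z$, put
\begin{gather*}
b^{(1)}=\mc JF(m)+\frac{2G}{D}Qq^0,\qquad c_j=\la V_j,b^{(1)}\ra,\\
v^{(1)}=\int_0^\infty\e^{t{\bf L}}\big(b^{(1)}-c_1e_1-c_2e_2\big)dt,
\end{gather*}
where ${\bf L}=c\,\pd-1+\mc WF'(m)$. Then define
\begin{equation}\label{H}
\begin{split}
H(z)={}&-\big\la q^0,\mc J(F'(m)v^{(1)})+\tfrac12\mc W\big(F''(m)(v^{(1)})^2\big)\big\ra\\
&-c_1\la V_1,\pd v^{(1)}\ra+c_2\la V_2,\pd v^{(1)}\ra,
\qquad\qquad\Lambda_\pm=\int_{\xi_0}^{\xi_\pm}\frac{H}{D}\,dz .
\end{split}
\end{equation}

\begin{theorem}\label{kramers}
Assume {\rm(H1)--(H3)} and the above condition on $G$, and fix a sufficiently small tolerance $r$. There is $\delta_0>0$ such that, uniformly in $0<\delta\le\delta_0$ as $\sigma^2/\delta\to0$,
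\begin{equation}\label{EK}
\frac1{\E\,T_{\rm slip}}=\big(1+O(\sigma^2/\delta)\big)(\mc R_++\mc R_-).
\end{equation}
If moreover $C_{11}=C_{22}$, then
\begin{equation}\label{ratio}
\frac{\mc R_\pm}{\mc R^0_\pm}=\big(1+O(\delta)\big)\exp\Big(-\frac{\delta^2}{\sigma^2}\big[\Lambda_\pm+O(\delta)\big]\Big).
\end{equation}
\end{theorem}

\begin{proof}
Since $|Z_t-\Delta_t|\le Mr$, we have $T_{I'}\le T_{\rm slip}\le T_{I''}$ for a slightly smaller interval $I'$ and a slightly larger interval $I''$, each containing just the same three zeros. Apply Theorem \ref{mfpt} with $n=2$ to both. In (\ref{tau}),
\[
\frac{\Psi'}{\sigma^2}=\frac{\delta}{\sigma^2}\,\frac{g_0}{\delta}+g_1,
\]
where $g_0/\delta$ and $g_1$ are smooth uniformly in $\delta$, and the zeros of $g_0/\delta$ are uniformly simple. Laplace's method, with large parameter $\delta/\sigma^2$, concentrates the integrals $\mc S$ at $z_\pm$ and the integral in $y$ at $z_0$. The result is (\ref{EK}) for both intervals.

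For (\ref{ratio}) we need two expansions. First, $g_1=O(\delta)$. Indeed, at $\delta=0$ equation (\ref{exact}) says that $\Theta$ is constant along the uncoupled flow. So $\Theta(u)=\theta^\infty(u_1)-\theta^\infty(u_2)$, where $\theta^\infty$ is the asymptotic phase of a single layer. On $\mc M$, the Hessian of this function consists of two blocks that are translates of each other with opposite signs. If $C_{11}=C_{22}$, then $\mc T\Theta=0$ there. Lemma \ref{cohom} gives $g_1=-\bar R_1=O(\delta)$.

Second, we show that
\begin{equation}\label{g2}
g_0=(\delta G+\delta^2H)/D+O(\delta^3).
\end{equation}
Replace $f$ by $f+c\,\pd u$ in (\ref{exact}), and evaluate at $u=m_z+\delta v^{(1)}$. Since $\la V_j,v^{(1)}\ra=0$, at this point $\Theta=z+O(\delta^2)$. Write $\nabla\Theta=q^0+\delta q^{(1)}+O(\delta^2)$ there, and let $g^{(2)}$ be the coefficient of $\delta^2$ in $g_0$. The terms of order $\delta^2$ give
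\[
\la q^{(1)},{\bf L}v^{(1)}+b^{(1)}\ra+\big\la q^0,\mc J(F'(m)v^{(1)})+\tfrac12\mc W\big(F''(m)(v^{(1)})^2\big)\big\ra+Dg^{(2)}=0 .
\]
Here ${\bf L}v^{(1)}+b^{(1)}=c_1e_1+c_2e_2$. Because $\pd_\delta\Theta$ vanishes on $\mc M$,
\[
\la q^{(1)},e_j\ra=\nabla^2\Theta|_{\delta=0}(e_j,v^{(1)})=\la\pd_{\theta_j}q^0,v^{(1)}\ra=(-1)^{j+1}\la V_j,\pd v^{(1)}\ra .
\]
Thus $g^{(2)}=H/D$, which is (\ref{g2}).

Moving the endpoints of $\int g_0$ from $z_0,z_\pm$ to $\xi_0,\xi_\pm$ costs $O(\delta^3)$. The prefactors in $\mc R_\pm$ and $\mc R^0_\pm$ have ratio $1+O(\delta)$. This proves (\ref{ratio}).
\end{proof}

For $C_{11}=C_{22}$, there are therefore three regimes as $\delta\to0$ with $\sigma^2\ll\delta$. If $\delta\ll\sigma$, equation (\ref{naive}) gives the mean slip time asymptotically exactly. For correlated layers it should be read in the It\^o sense, a question that was set aside in \cite{BK}. If $\delta\gg\sigma$ and $\Lambda_\pm\neq0$, the ratio (\ref{ratio}) tends to zero or infinity. The scaling $\delta=\sigma$ of \cite{BK} is the borderline case, in which
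\[
\frac1{\E\,T_{\rm slip}}\sim\e^{-\Lambda_+}\mc R^0_++\e^{-\Lambda_-}\mc R^0_- .
\]

\subsection{Explicit results for cosine weights}
Consider bumps on the ring with
\[
w(x)=\cos x,\qquad J_{12}=J_{21}=\alpha_0+\alpha_1\cos x,\qquad C_{11}=C_{22}=C_0\cos x,
\]
where $\alpha_1,C_0>0$ and the other entries vanish. Let $U_0=A\cos x$ with $A=\int F(U_0)\cos x\,dx>0$, and put
\[
\nu_0=\int F(U_0)\,dx,\qquad\nu_1=\int F'(U_0)\cos x\,dx,\qquad\nu_2=\int F'(U_0)\cos^2x\,dx .
\]
Integration by parts gives $\int F'(U_0)\sin^2x\,dx=1$. The operator $L+1$ has rank at most two, and the spectrum of $L$ is $\{0,\nu_2-1,-1\}$. So (H2) holds if $\nu_2<1$, with $V=A^{-1}F'(U_0)\sin x$. For a steep logistic rate function with threshold in $(0,1)$, the wide bump satisfies $\nu_2<1$ and $\nu_0,\nu_1>0$.

We find
\[
G(z)=2\alpha_1\sin z,\qquad D=2C_0/A^2,
\]
and we take $I=[-3\pi/2,3\pi/2]$. The uniform part $\alpha_0$ of the coupling does not appear in (\ref{naive}). It does deform the bumps. We have $c_1=-c_2=\alpha_1\sin z$ and
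\[
v^{(1)}_j=\alpha_0\nu_0+\rho\cos(x-\theta_j),\qquad\rho=\frac{\alpha_1A\cos z+\alpha_0\nu_0\nu_1}{1-\nu_2}.
\]
The term with $F''$ in (\ref{H}) vanishes by parity, and the others give
\[
H(z)=\frac{2\alpha_1}A\big[(1+\nu_2)\rho+\alpha_0\nu_0\nu_1\big]\sin z .
\]
For $\delta=\sigma=\sqrt\epsilon\to0$, Theorem \ref{kramers} now yields
\begin{equation}\label{bump}
\E\,T_{\rm slip}\sim\exp\Big(\frac{4\alpha_0\alpha_1A\nu_0\nu_1}{C_0(1-\nu_2)}\Big)\cdot\frac{\pi}{2\alpha_1\sqrt\epsilon}\exp\Big(\frac{2\alpha_1A^2}{C_0\sqrt\epsilon}\Big).
\end{equation}
The expression after the dot is the prediction of (\ref{naive}). For $\alpha_0=0$, which is the coupling used for bumps in \cite{BK}, that prediction is asymptotically exact. As $\alpha_0$ varies, the leading-order Langevin equation stays the same, while the true mean slip time is multiplied by an arbitrary positive constant.

\section{Discussion}

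Under (H1)--(H3), we have justified the proposal of \cite{BK} that phase slips of two weakly coupled patterns are governed by a one-dimensional nonlinear Langevin equation. The phase, the drift and the clock must all be corrected. Once this is done, the equation is accurate to any prescribed order in the noise, uniformly in sufficiently weak coupling, even for homogeneous additive noise on the line. The first correction has a direct interpretation. During an escape the patterns are deformed by $\delta v^{(1)}$, which changes the barrier by $\delta^2\Lambda_\pm$. Bressloff and Kilpatrick suggested that reshaping of the profile lies behind the discrepancy in their simulations of fronts, and (\ref{H}) quantifies this effect for smooth rate functions.

The change of clock is necessary, and it explains why two layers are special. In the cosine example, the asymptotic phase of the state $\rho_j\cos(x-\theta_j)$ has diffusivity $a_j=C_0/\rho_j^2$, which depends on the amplitude. For two uncoupled layers, one clock absorbs $a_1+a_2$. For three, the covariance matrix of the two phase differences has entries $a_1+a_3$, $a_3$ and $a_2+a_3$, and no single clock makes it independent of the amplitudes. A sharp theory of slips in larger networks must therefore take a different form.

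Our results do not cover the Heaviside rate function or spatially rough noise. The admissible coupling strength depends on the order $n$, and we do not claim that the expansion in $\sigma^2$ converges. Finally, the mean passage times are those of the field stopped at $T_*$. Loss of shape before a slip is exponentially unlikely, but we have not described what happens after it, such as the extinction of a bump or the nucleation of activity ahead of a front.

\end{document}
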